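\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\sc Proof:}]}{\hfill$\Box$\endtrivlist}

\begin{document}

\title{Langevin Algorithms with Linear Gradient Memory:
Sharp Logarithmic Limits of Acceleration on Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding past gradients to the drift has been proposed as a way to move Langevin
samplers quickly along narrow ravines. In quadratic optimization, this device reduces
the convergence time from the order of the condition number $\kappa$ to the order of
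$\sqrt\kappa$. However, a sampler must also reproduce the variance of its target. We
determine the best possible speed when the drift is an arbitrary time-invariant linear
combination of exact current and past gradients, with scalar weights, and the injected
noise is white. Suppose that the variances of all Gaussian targets with covariance
spectrum in $[1,\kappa]$ must be correct up to a fixed relative error $0<\delta\le1/3$.
We prove that, as $\kappa\to\infty$, the optimal relaxation time and the optimal
integrated autocorrelation time are asymptotic to
\[
\frac{1-\delta}{1+\delta}\cdot\frac{8\,\Gamma(1/4)^4}{27\pi^2}\cdot\frac{\kappa}{\log\kappa}
\qquad\text{and}\qquad
\frac{1-\delta}{1+\delta}\cdot\frac{32\pi^2}{27}\cdot\frac{\kappa}{\log^2\kappa},
\]
respectively. Square-root acceleration is therefore impossible in this class, but an
unbounded speed-up is possible. With a bounded number of memory buffers, as in momentum
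stochastic gradient Langevin dynamics, both times are at least of order $\kappa$.
\end{abstract}

\section{Introduction}

Posterior distributions often have very different scales in different directions. The
step size of stochastic gradient Langevin dynamics (SGLD) \citep{WT2011} is limited by
the narrowest direction, so the widest one is explored slowly. Even with exact gradients
and a Gaussian target, the number of iterations per effective sample is proportional to
the condition number $\kappa$. In optimization, the corresponding difficulty is eased by
remembering past gradients, which gives a time of order $\sqrt\kappa$ \citep{Polyak1964}.

\citet{KSL2020} carried this idea over to sampling. Their adaptive SGLD algorithms add a
function of past gradients to the drift and leave the injected white noise unchanged.
Their momentum version (MSGLD) performed well on a target with long narrow ravines, and
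they suggested searching for more elaborate drifts. Any such search faces a constraint,
because a change of drift changes the stationary law. \citet{RN2024} showed that the Adam
version stays biased as the step size vanishes, and the same is true of MSGLD unless its
temperature is corrected (Section \ref{sec:msgld}). The relevant question is therefore
how fast such an algorithm can be \emph{while remaining accurate}.

The existing results that we know of do not answer this question. Without an accuracy
requirement, the optimal time for linear methods with memory is of order $\sqrt\kappa$.
\citet{UPS2023} and \citet{WCJG2024} derived this from the gain margin theory of
\citet{Tannenbaum1980}. Closest to our work are the trade-offs between speed and
stationary variance of \citet{VSL2021} and \citet{MRJ2022}. The latter include an upper
bound, cubic in the settling time, on the variance of two-step methods whose noise enters
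the second-order recursion. In sampling, the order $\sqrt\kappa$ is attained on Gaussian
targets when noise is fed into the momentum \citep{Gouraud2022,Sharma2026}. Memory has
also been combined with colored noise \citep{CBP2010}, and linear drifts have been
optimized for a known covariance \citep{GM2016}. The recent non-acceleration theorems of
\citet{BouRabee2026} and \citet{Sharma2026} concern heavy-ball recursions and rely on
non-Gaussian targets.

We answer the question on Gaussian targets, including the leading constants, for all
drifts that are time-invariant scalar linear combinations of exact gradients. The memory
may be infinite and the weights may have any sign and size. The optimal relaxation time
has order $\kappa/\log\kappa$, and the optimal autocorrelation time has order
$\kappa/\log^2\kappa$. Thus accuracy raises the lower bound inherited from optimization
from $\sqrt\kappa$ to nearly $\kappa$. The remaining logarithmic gain is real, and we
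construct drifts that achieve it. We also show that it is out of reach for MSGLD,
however that algorithm is tuned.

\section{A Brief Review of Adaptive Drifts}

Let $U$ be the energy function of the target. With exact gradients, the algorithms of
\citet{KSL2020} take the form
$\theta_{t+1}=\theta_t-\epsilon\{\nabla U(\theta_t)+aA_t\}+\sqrt{2\epsilon\tau}\,e_{t+1}$,
where the $e_t\sim N(0,I_d)$ are independent and $A_t$ depends on the past. We study the
\emph{linear adaptive drifts}
\begin{equation}\label{alg}
\theta_{t+1}=\theta_t-\sum_{j=0}^t k_j\nabla U(\theta_{t-j})+\sigma e_{t+1},
\qquad K(z)=\sum_{j\ge0}k_jz^j,
\end{equation}
where $\sigma>0$ and $k_0,k_1,\ldots\in\mathbb R$ are arbitrary. SGLD has $K=\epsilon$,
and MSGLD with smoothing factor $\beta_1$ has
$K=\epsilon\{1+a(1-\beta_1)z/(1-\beta_1z)\}$. If the past is stored in $r$ linearly
updated buffers, then $K$ is rational of degree at most $r$.

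Consider the targets $N(0,\Sigma)$, in any dimension, with the spectrum of $\Sigma$ in
$[1,\kappa]$. The parameters $K$ and $\sigma$ may depend on $\kappa$, but not on
$\Sigma$. Along an eigenvector with eigenvalue $y$, (\ref{alg}) gives
\[
\theta_t=h_t(y)\theta_0+\sigma\sum_{j<t}h_j(y)e_{t-j},\qquad
H_y(z):=\sum_{t\ge0}h_t(y)z^t=\frac1{1-z+zK(z)/y}.
\]
Put $V(y)=\|H_y\|_2^2$ and $Q(y)=\|H_y\|_4^4$, where the norms are those of the Hardy
spaces of the unit disc. The limiting variance is $\sigma^2V(y)$. We call the algorithm
\emph{$\delta$-accurate} if
\begin{equation}\label{acc}
(1-\delta)y\le\sigma^2V(y)\le(1+\delta)y\qquad\text{for all }y\in[1,\kappa].
\end{equation}

Two measures of cost will be used. The \emph{relaxation time} $T$ is the infimum of the
$T_0>0$ such that $h_t(y)=O(e^{-t/T_0})$ for every $y\in[1,\kappa]$. It gives the
asymptotic rate at which the starting point is forgotten. The \emph{integrated
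autocorrelation time} is
\[
I=\sup_{\Sigma,\phi}\ \limsup_{n\to\infty}
\frac{{\rm Var}\{\sum_{t=1}^n\phi(\theta_t)\}}{n\,{\rm Var}\,\phi(\theta_0)},
\]
computed in stationarity over all square-integrable $\phi$ with positive variance. We
have
\begin{equation}\label{iat}
\sup_y\frac{Q(y)}{V(y)^2}\le I\le
\sup_y\max\Big\{\frac{Q(y)}{V(y)^2},\frac{H_y(1)^2}{V(y)}\Big\},
\end{equation}
where the upper bound assumes $T<\infty$. Indeed, let $\rho_t(y)$, $t\in\mathbb Z$, be
the autocorrelations of a coordinate. Then $\sum_t\rho_t^2=Q/V^2$ and
$\sum_t\rho_t=H_y(1)^2/V$. The choice $\phi(\theta)=\theta^2$ gives the lower bound. For
the upper bound, expand $\phi$ in products of Hermite polynomials. Distinct products are
uncorrelated at all lags, and the product of multi-degree $\alpha$ has autocorrelation
$\prod_i\rho_t(y_i)^{\alpha_i}$. When $|\alpha|\ge2$, apply the Cauchy--Schwarz
inequality.

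\section{The Optimal Speed of Linear Adaptive Drifts}

Throughout, $0<\delta\le1/3$ is fixed, and
\[
\varrho=\frac{1-\delta}{1+\delta},\qquad
C_1=\frac{8\,\Gamma(1/4)^4}{27\pi^2}\approx5.19,\qquad
C_2=\frac{32\pi^2}{27}\approx11.70 .
\]
All proofs are given in the Appendix.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
As $\kappa\to\infty$, uniformly over all $\delta$-accurate algorithms (\ref{alg}),
\[
T\ge(C_1-o(1))\frac{\varrho\kappa}{\log\kappa},\qquad
I\ge(C_2-o(1))\frac{\varrho\kappa}{\log^2\kappa}.
\]
\end{theorem}

Only one-dimensional Gaussian targets are used in the proof, so the obstruction is
present in every class of targets that contains them.

The logarithm can be explained informally as follows. Accuracy at $y=1$ forces
$\sigma^2\le1+\delta$, so the wide directions need $\sum_th_t^2$ of order $\kappa$. A
damped oscillation of unit amplitude in $h_t$ adds $O(T)$ to this sum. Stability for all
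$y\in[1,\kappa]$ allows only a bounded amplitude in each octave of frequency, and only the
octaves between about $\kappa^{-1}$ and $\kappa^{-1/2}$ are usable. This suggests
$\kappa=O(T\log\kappa)$. The constant $C_1$ comes from the best way of packing
oscillations into this range. At the critical variance $y\approx\kappa/3$, an optimal
packing has frequencies in geometric progression with ratio $e^\pi$.

\subsection{Drifts That Attain the Bounds}

\begin{theorem}[Sharpness]\label{thm:upper}
For every $\eta>0$ and all sufficiently large $\kappa$, there is a $\delta$-accurate
algorithm (\ref{alg}) with
\[
T\le(C_1+\eta)\frac{\varrho\kappa}{\log\kappa},\qquad I=O\Big(\frac{\kappa}{\log^2\kappa}\Big),
\]
and there is one with
\[
I\le(C_2+\eta)\frac{\varrho\kappa}{\log^2\kappa},\qquad T=O\Big(\frac{\kappa}{\log\kappa}\Big).
\]
In both cases $K$ is rational of degree $O(\log^2\kappa)$. The implied constants depend
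on $\delta$ and $\eta$.
\end{theorem}

The construction has two parts. A geometric ladder of oscillators supplies the variance of
the widest directions, and a filter that does not depend on $\kappa$ serves the other
directions. The theorem is a statement about Gaussian targets only. Moreover, we do not
claim that the weights $k_j$ decay. They may grow, in which case the buffers are kept
stable by their feedback through $\nabla U$.

\subsection{Momentum SGLD and Other Drifts with Few Buffers}

\begin{theorem}[Bounded memory]\label{thm:finite}
There are absolute constants $c,\kappa_0>0$ with the following property. If
$\kappa\ge\kappa_0$, the algorithm (\ref{alg}) is $\delta$-accurate, and $K$ is rational
of degree at most $r$, then
\[
T\ge\frac{c\kappa}{r+1},\qquad I\ge\frac{c\kappa}{(r+1)^2}.
\]
\end{theorem}

MSGLD has $r=1$. At a fixed accuracy, no choice of $(\epsilon,a,\beta_1,\tau)$ therefore
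improves on the order $\kappa$ of SGLD. The orders in Theorem \ref{thm:upper} require a
number of buffers at least proportional to $\log\kappa$.

\section{Illustrative Examples}

\subsection{The temperature of MSGLD}\label{sec:msgld}

Fix $a>0$, $\beta_1\in(0,1)$ and $y$, and let $\epsilon\to0$. For MSGLD,
$H_y=(1-\beta_1z)/\{(1-r_1z)(1-r_2z)\}$ with $r_1=1-\epsilon(1+a)/y+O(\epsilon^2)$ and
$r_2=\beta_1+O(\epsilon)$. Partial fractions give
\[
\sigma^2V(y)=2\epsilon\tau V(y)\to\frac{\tau y}{1+a}.
\]
Hence Theorem 3.1 of \citet{KSL2020}, which asserts consistency for the posterior, fails
at $\tau=1$ for a Gaussian target. The choice $\tau=1+a$ removes this limiting bias. For
this reason $\sigma$ is left free in (\ref{alg}), and our lower bounds allow for every
such correction.

\subsection{Past gradients and past samples}

Take $\epsilon=\delta$, $\sqrt\beta=1-\sqrt{\epsilon/\kappa}$ and $k_j=\epsilon\beta^j$.
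This is the heavy-ball drift, for which
\[
H_y(z)=\frac{1-\beta z}{1-(1+\beta-\epsilon/y)z+\beta z^2}.
\]
Both poles have modulus $\beta^{-1/2}$, so $T\sim\sqrt{\kappa/\delta}$. By Theorem
\ref{thm:lower}, no $\sigma$ makes it $\delta$-accurate for large $\kappa$. Now consider
\[
\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\epsilon\nabla U(\theta_t)
+\sqrt{2\epsilon(1-\beta)}\,e_{t+1},
\]
a form of stochastic gradient Hamiltonian Monte Carlo \citep{CFG2014}. It has the same
poles. Its stationary variance is $y/\{1-\epsilon/(2(1+\beta)y)\}$, which has relative
error at most $\delta$. The two recursions agree in the absence of noise. The second lies
outside (\ref{alg}) because its momentum is computed from past samples, and so remembers
the injected noise.

\section{Conclusion}

For time-invariant scalar linear drifts with exact gradients and white noise, past
gradients improve the relaxation time on Gaussian targets by a factor of order
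$\log\kappa$, and the autocorrelation time by a factor of order $\log^2\kappa$. Nothing
more is possible at a fixed accuracy. A polynomial gain has to come from something outside
this class, such as past samples, correlated noise, or time-varying, matrix-valued or
nonlinear rules. In particular, the Adam version of adaptive SGLD is not covered by our
theorems. We leave open whether the logarithmic gains can be obtained with decaying
weights, or for all smooth strongly log-concave targets.

\appendix

\section*{Appendix}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:finite}}

Put $\Lambda=\frac12\log\kappa$. The letters $c$ and $C$ denote positive constants that
may change from line to line. We use the variable $s=2(1-z)/(1+z)$, which maps the unit
disc onto the right half-plane and sends $z=0,1$ to $s=2,0$. On the unit circle
$s=i\Omega$ and $|1-z|^{-2}=\Omega^{-2}+\frac14$, and normalized arc length divided by
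$|1-z|^2$ becomes $d\Omega/(2\pi\Omega^2)$.

A function is \emph{positive real} (PR) if it maps the open right half-plane analytically
into itself and is real on $(0,\infty)$. For a PR function $f$ and $r,r'>0$, the
Schwarz--Pick lemma gives
\begin{equation}\label{pick}
\frac{2f(|s|)\re f(s)}{f(|s|)^2+|f(s)|^2}\ge\frac{\re s}{|s|},\qquad
\Big|\log\frac{f(r)}{f(r')}\Big|\le\Big|\log\frac r{r'}\Big| .
\end{equation}
In particular, $|\arg f(s)|\le|\arg s|$ and $|f(s)|\le2f(|s|)|s|/\re s$. For $x>0$ write
\[
S_x=\frac{f^2-1}{f^2+x^2}.
\]

Consider a $\delta$-accurate algorithm. Since $V(1)\ge h_0^2=1$, (\ref{acc}) implies
\begin{equation}\label{need}
\sigma^2\le1+\delta,\qquad V(y)\ge\varrho y .
\end{equation}
Let $v=-zK/(1-z)$, so that $(1-z)H_y=y/(y-v)$. Every $H_y$ is analytic in the disc. Hence
$v$ is meromorphic there and omits $[1,\kappa]$. As in gain margin theory
\citep{Tannenbaum1980,WCJG2024}, we open this slit by putting
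$f=\{(\kappa-v)/(1-v)\}^{1/2}$. As a function of $s$, $f$ is PR and $f(2)=\sqrt\kappa$.
With $y=(\kappa+x^2)/(1+x^2)$ we have $(1-z)H_y=\frac y{y-1}S_x$. Therefore, uniformly in
$1\le x\le2$,
\begin{equation}\label{VQ}
V(y)=\frac{1+o(1)}\pi\int_0^\infty|S_x|^2\frac{d\Omega}{\Omega^2},\qquad
Q(y)=\frac{1+o(1)}\pi\int_0^\infty|S_x|^4\Big(1+\frac{\Omega^2}4\Big)\frac{d\Omega}{\Omega^4},
\end{equation}
where nontangential boundary values are understood.

Suppose also that $T_0>\max(T,1)$, and put $\gamma=2\tanh\{1/(2T_0)\}$. The same reasoning
extends $f$, with positive real part, to the disc $|z|<e^{1/T_0}$, which contains the
half-plane $\re s>-\gamma$. Thus $f$ is a PR function of $\zeta=s+\gamma$. On
$|s|\le\gamma/2$ we have $|\arg f|\le\pi/6$, so $|S_x|\le C$. As $S_x$ vanishes at $s=0$,
the Schwarz lemma gives
\begin{equation}\label{low}
\int_0^{\gamma/2}|S_x|^2\Omega^{-2}d\Omega\le C/\gamma,\qquad 1\le x\le2 .
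\end{equation}

Finally, put $Z(\Delta)=\sum_{j\in\mathbb Z}\sech(j\Delta)$ and $Z=Z(\pi)$. Poisson
summation gives $\Delta Z(\Delta)=\pi Z(\pi^2/\Delta)$. It follows that
$-\pi Z'(\pi)=Z/2$, and that $\Delta Z(\Delta)\to\pi$ as $\Delta\to0$. The classical value
$Z=\Gamma(1/4)^2/(2\pi^{3/2})=1.1803\ldots$ shows that $C_1=32\pi Z^2/27$.

The following packing lemma determines $C_1$. Its proof uses a band-limited interpolating
minorant, in the manner of the linear programming bounds of \citet{CK2007}.

\begin{lemma}\label{lem:pack}
For every $\eta>0$ there are $b,\ell_0>0$ with the following property. If $\nu$ is a
positive measure on an interval of length $\ell\ge\ell_0$ and $\nu*\sech\le1$, then
\[
(\nu\otimes\nu)\{|u-u'|\le b\}\le(1+\eta)\frac{\ell}{\pi Z^2}.
\]
\end{lemma}

\begin{proof}
Let $a_n=\pi(n+\frac12)$ and
\[
D(u)=\sin^2u\sum_{n\ge0}(-1)^n\frac{2a_n}{\sinh^2a_n}\Big(\frac1{u^2}-\frac1{u^2+a_n^2}\Big),
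\qquad \varphi=\sech-D .
\]
The series alternates with decreasing terms, because $a^3/\sinh^2a$ decreases for
$a\ge3/2$. Hence $D\ge0$.

We claim that $\varphi$ is positive definite. At $\xi>0$, the Fourier transform of $\sech$
is $2\pi\sum_n(-1)^ne^{-a_n\xi}$. That of $2a\sin^2u/(u^2+a^2)$ is
$\pi\sinh(2at)-2\pi e^{-a\xi}\sinh^2a$, and that of $\sin^2u/u^2$ is $\pi t$, where
$t=(1-\xi/2)_+$. Consequently $D(0)=G'(0)$ and
\[
\hat\varphi(\xi)=\pi\{G(t)-G'(0)t\},\qquad
G(t)=\sum_{n\ge0}(-1)^n\frac{\sinh(2a_nt)}{\sinh^2a_n}=\sum_{k\in\mathbb Z}k\sech\pi(k-t).
\]
The last identity follows from $\sinh^{-2}a=4\sum_{k\ge1}ke^{-2ka}$. It extends $G$
continuously to $t=1$, and gives $G(1)=Z$ and $G'(0)=-\pi Z'(\pi)=Z/2$.

The function $\sech''=\sech-2\sech^3$ decreases on $[\pi/2,\infty)$, since
$\cosh^2(\pi/2)>6$. Pairing $k$ with $-k$ shows that $G$ is convex on $[0,\frac12]$, so
$G(t)\ge G'(0)t$ there. For $t\in[\frac12,1]$, pairing $k+1$ with $-k$ gives
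$G(t)\ge\sech\pi(1-t)$. Splitting this interval at $\frac23$ gives
\[
t\cosh\pi(1-t)\le\max\{\tfrac23\cosh\tfrac\pi2,\ \cosh\tfrac\pi3\}<1.68<2/Z .
\]
Thus $\hat\varphi\ge0$, with $\hat\varphi(0)=\pi Z/2$.

Apply the Cauchy--Schwarz inequality for the kernel $\varphi(u-u')$ to $\nu$ and to
Lebesgue measure on the interval enlarged by $\sqrt\ell$ on each side. Since $\varphi$ is
integrable, this gives $\iint\varphi\,d\nu\,d\nu\ge(\pi Z/2-o(1))|\nu|^2/\ell$ as
$\ell\to\infty$, where $|\nu|$ is the total mass. Therefore
\[
\iint D(u-u')\,d\nu\,d\nu\le|\nu|-\Big(\frac{\pi Z}2-o(1)\Big)\frac{|\nu|^2}\ell
\le(1+o(1))\frac{\ell}{2\pi Z}.
\]
The lemma follows because $D$ is nonnegative and continuous, with $D(0)=Z/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: the relaxation time}

\begin{proof}
Suppose that $T<T_0=c_1\kappa/\log\kappa$ along a sequence $\kappa\to\infty$, for a
constant $c_1$. We show that $c_1\ge\varrho C_1$. Take $x=\sqrt2$, so that $y\sim\kappa/3$,
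and put $\Phi=2\sqrt2f/(f^2+2)$. The identity $(4S_x-1)^2=9(1-\Phi^2)$ gives
$|S_x|\le1+\frac34|\Phi|$.

The function $\Phi$ has positive real part on $|z|<e^{1/T_0}$, and its value at $z=0$ is
$O(\kappa^{-1/2})$. By Carath\'eodory's inequality, its $t$th Taylor coefficient is
$O(\kappa^{-1/2}e^{-t/T_0})$. Hence $\|\Phi\|_2^2\le CT_0/\kappa$. Since
$|1-z|^{-2}\le\kappa+1$ for $\Omega\ge\kappa^{-1/2}$, these frequencies contribute $O(T_0)$
to $V(y)$. By (\ref{low}), so do the frequencies $\Omega\le\gamma/2$.

As a function of $\zeta=s+\gamma$, $\Phi$ is PR and is at most one on $(0,\infty)$. Its
Herglotz representation therefore has the form
\[
\Phi(\zeta)=\int_{\mathbb R}\frac{2\omega\zeta}{\zeta^2+\omega^2}\,\nu(du),\qquad\omega=e^u,
\]
with $\nu\ge0$ and $(\nu*\sech)(u)=\Phi(e^u)\le1$. Let $\nu_0$ be the restriction of $\nu$
to $\gamma/2\le\omega\le4\kappa^{-1/2}$, which is a $u$-interval of length
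$(1+o(1))\Lambda$. Let $\Phi_0$ be the corresponding part of $\Phi$.

Let $\zeta=\gamma+i\Omega$ with $\gamma/2\le\Omega\le\kappa^{-1/2}$. The omitted $\omega$
lie outside $[|\zeta|/2,2|\zeta|]$, so $|\Phi-\Phi_0|\le\frac53\Phi(|\zeta|)\le2$. Also
$|\Phi_0|\le2|\zeta|/\gamma$ by (\ref{pick}), and
$\Omega^{-1}-|\zeta|^{-1}\le\gamma/(\Omega|\zeta|)$. Hence
\[
|S_x|/\Omega\le\tfrac34|\Phi_0(\zeta)/\zeta|+C/\Omega .
\]
Now $\Phi_0(\zeta)/\zeta$ is the Laplace transform of $2\int\sin(\omega t)\,d\nu_0$. By
Plancherel's theorem,
\[
\frac1\pi\int_0^\infty\Big|\frac{\Phi_0(\zeta)}\zeta\Big|^2d\Omega
=\int_0^\infty e^{-2\gamma t}\Big(2\int\sin(\omega t)\,d\nu_0\Big)^2dt
\le\frac1\gamma\iint\frac{4\gamma^2\,d\nu_0\,d\nu_0}{4\gamma^2+(\omega-\omega')^2}.
\]
Take $b$ from Lemma \ref{lem:pack}. On $|u-u'|>b$ the last integrand is at most
$C_b\gamma^2/(\omega\omega')$. This has a bounded integral, because $\nu$ gives bounded
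mass to unit intervals. On $|u-u'|\le b$ the integrand is at most one, and the lemma
applies. Since $\eta$ is arbitrary and $\gamma\sim1/T_0$, (\ref{need}) and Minkowski's
inequality give
\[
\frac{\varrho\kappa}3\le V(y)\le(1+o(1))\frac9{16}\cdot\frac{T_0\Lambda}{\pi Z^2}.
\]
Thus $c_1\ge32\pi Z^2\varrho/27=\varrho C_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: the autocorrelation time}\label{sec:iat}

\begin{proof}
Fix a small $\eta>0$. Write $\preceq$ for an inequality that holds up to a factor
$1+O(\eta)+o(1)$. Let $J=[\sqrt2-\eta,\sqrt2+\eta]$, and let $J'$ be its
$\eta^2$-neighborhood. Given $\Omega_0>0$, let $E$ be the set of $\Omega\ge\Omega_0$ for
which $f(i\Omega)$ is within $\eta^3$ of $\pm iJ$. Put
\[
q=\re f(i\Omega),\qquad \ell(E)=\int_E\frac{d\Omega}{\Omega\sqrt{1+\Omega^2/4}}.
\]
Let $\bar V$ be the average of $V$ over $x\in J$, and let $\bar V_E$ be the part of this
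average that comes from $E$ in (\ref{VQ}).

For $\Omega\in E$ and $x\in J'$ we have
$|S_x|^2=(\frac98+O(\eta))/\{q^2+(x-|\im f|)^2\}$. Integrating first in $x$ and using
(\ref{iat}), we obtain
\begin{equation}\label{moments}
|J|\bar V_E\preceq\frac98\int_E\frac{d\Omega}{q\Omega^2},\qquad
\frac{81}{128}\int_E\frac{1+\Omega^2/4}{q^3\Omega^4}\,d\Omega\preceq\int_{J'}Q\,dx
\le I\int_{J'}V^2dx .
\end{equation}
Let $A=(1-\delta)\kappa/(3\sigma^2)\ge\varrho\kappa/3$. Because $\delta\le1/3$, the
function $\tilde V=V\kappa/(3y)$ takes values in $[A,2A]$, so
$\tilde V^2\le3A\tilde V-2A^2$. Also $3Am-2A^2\le m^3/A$ for all $m\ge0$. Since
$\tilde V/V=1+O(\eta)+o(1)$ on $J'$, it follows that
$\int_{J'}V^2dx\preceq|J|\bar V^3/A$. H\"older's inequality with exponents $3$ and $3/2$
now turns (\ref{moments}) into
\begin{equation}\label{holder}
\Big(\frac{\bar V_E}{\bar V}\Big)^3\preceq\frac{27}4\cdot\frac{I}{\varrho\kappa}\cdot
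\frac{\ell(E)^2}{|J|^2}.
\end{equation}
By the Cauchy--Schwarz inequality on the circle, the frequencies below $\Omega_0$
contribute at most $\sqrt{\Omega_0Q}\le\sqrt{\Omega_0I}\,V$ to $V$. At the other frequencies
outside $E$, we have $|S_x|\le C_\eta$ for $x\in J$. Hence
\begin{equation}\label{rest}
1-\bar V_E/\bar V\le\sqrt{\Omega_0I}+C_\eta/(\kappa\Omega_0).
\end{equation}
We may assume that $I=O(\kappa/\Lambda^2)$. With $\Omega_0=\Lambda/\kappa$, we then have
$\bar V_E/\bar V\to1$.

It remains to bound $\ell(E)$. Let $\psi(w)$ be the harmonic measure of $\pm iJ'$ in the
right half-plane, seen from $w$. Then $\psi(f(i\Omega))\ge1-O(\eta)$ on $E$. For $w>0$,
\[
\psi(w)=\frac2\pi\int_{J'}\frac{w\,dx}{w^2+x^2}\preceq\frac{|J|}{\pi\sqrt2}\min(1,3/w).
\]
The Poisson formula for the bounded harmonic function $\psi\circ f$ gives
\[
\frac2\pi\int_E\frac{s\,d\Omega}{s^2+\Omega^2}\preceq\frac{|J|}{\pi\sqrt2}\min\{1,3/f(s)\},
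\qquad s>0 .
\]
Integrate against $ds/s$ over $[1/\kappa,\sqrt\kappa]$. By (\ref{pick}),
$f(s)\ge\sqrt\kappa\min(s/2,2/s)$, so the minimum integrates to at most $\Lambda+O(1)$. The
left side integrates to at least $(1-o(1))\int_{E\cap(0,1]}d\Omega/\Omega$. The frequencies
above one add $O(1)$ to $\ell(E)$. Hence $\ell(E)\preceq|J|\Lambda/(\pi\sqrt2)$, and
(\ref{holder}) gives $8\pi^2\varrho\kappa/(27\Lambda^2)\preceq I$. Let $\kappa\to\infty$ and
then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
We may take $\delta=1/3$. Use the notation of Section \ref{sec:iat}, with $\eta$ a small
absolute constant. The function $f^2$ is rational of degree at most $r+1$, so the spherical
area of its image, counted with multiplicity, is at most $C(r+1)$. For $\Omega\in E$, it
maps the quarter circle from $\Omega$ to $i\Omega$ to a curve that joins $(0,\infty)$ to a
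small neighborhood of $-2$. This curve has spherical length at least $c$. The
Cauchy--Schwarz inequality on each quarter circle, followed by integration in $\Omega$,
gives
\[
\ell(E)\le\int_Ed\Omega/\Omega\le C(r+1).
\]
Take $\Omega_0=4C_\eta/\kappa$ in (\ref{rest}). Then either $I\ge1/(16\Omega_0)$, or
$\bar V_E/\bar V\ge1/2$ and (\ref{holder}) applies. In both cases
$I\ge c\kappa/(r+1)^2$.

For large $\kappa$ we have $T\ge1$ by Theorem \ref{thm:lower}. Let $T_0>T$, and take
$\Omega_0=\gamma/2$. The inequality $|\arg f|\le|\arg(\gamma+i\Omega)|$ gives
$q\ge c\gamma/\Omega$ on $E$. The first bound in (\ref{moments}) then yields
$\bar V_E\le C(r+1)/\gamma$. By (\ref{low}), $\bar V-\bar V_E\le C/\gamma$. Hence
$\kappa\le C(r+1)T_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We need two more facts about a PR function $f$, for $x,r,M>0$:
\begin{gather}
|f^2+x^2|\ge x\re f,\label{dist}\\
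\int_0^{Mr}\frac{(|f|^2+x^2)\re f}{|f^2+x^2|^2}(i\Omega)\,d\Omega
\le\pi(1+M^2)\frac{rf(r)}{f(r)^2+x^2}.\label{poisson}
\end{gather}
The first holds because both factors $|f\pm ix|$ are at least $\re f$, and one of them is
at least $x$. The second is the Poisson inequality at the point $r$ for the positive
harmonic function $\re\{f/(f^2+x^2)\}$.

\subsection{A filter for the narrow directions}

Call $g(s)=a/s+\tilde g(s)$ \emph{admissible} if $a>0$, $g(2)<1$, and $\tilde g$ is PR and
extends continuously, with positive real part, to the closed half-plane including
$\infty$. Define
\[
R_g(y)=\frac y\pi\int_0^\infty\frac{d\Omega}{\Omega^2|y-g(2)^2+g(i\Omega)^2|^2},\qquad y\ge1 .
\]
This is $V(y)/y$ for the drift with $v=g(2)^2-g^2$.

\begin{lemma}\label{lem:fixed}
For $\frac12<\varrho_1<1$ and $\eta>0$, there is a rational admissible $g$ such that
$4a\tilde g(0)=1/\varrho_1$ and $\varrho_1-\eta\le R_g(y)\le1+\eta$ for all $y\ge1$.
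\end{lemma}

\begin{proof}
\emph{Step 1: a filter whose variance is nowhere too large.}
Let $k=1/(2\varrho_1)\in(\frac12,1)$. For small $\varepsilon>0$ put
\[
B(s)=1-\frac{(1-k)\varepsilon}{s+\varepsilon}+\frac\varepsilon s,\qquad
g_0=\Big(\frac14+\frac Bs\Big)^{1/2},\qquad b=\frac{B(2)}2 .
\]
We have $\re B\ge k$ on the closed half-plane, and $b\to\frac12$ as $\varepsilon\to0$. Hence
$g_0$ is admissible, with $a=\sqrt\varepsilon$, $4a\tilde g_0(0)=2k$ and
$\tilde g_0(\infty)=\frac12$. Moreover,
\[
R_{g_0}(y)=\frac y\pi\int_0^\infty\frac{d\Omega}{|(y-b)i\Omega+B|^2}
=\frac{y}{2(y-b)}\int_0^\infty\frac{\mu_y(d\Omega)}{\re B(i\Omega)},
\]
where $\mu_y(d\Omega)=\frac2\pi(y-b)\re\{(y-b)i\Omega+B\}^{-1}d\Omega$. By Cauchy's theorem,
$\mu_y$ is a probability measure. As $y\to\infty$ it concentrates at $\Omega=0$, where
$\re B\to k$. Thus $R_{g_0}(y)\le\varrho_1y/(y-b)$, and $R_{g_0}(y)\to\varrho_1$ as
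$y\to\infty$. As $\varepsilon\to0$, dominated convergence gives
$R_{g_0}(y)\to y/(2y-1)\le1$, uniformly for bounded $y$. We can therefore fix $\varepsilon$
so that $R_{g_0}\le1+\eta/4$ on $[1,\infty)$ and $g_0(2)^2<4/5$.

\emph{Step 2: supplying the missing variance.}
Use the variable $w=1/s$, and write $R_g(y)=y\xi^{-2}\mJ_g(\xi)$, where
\[
\xi^2=y-g(2)^2,\qquad
\mJ_g(\xi)=\frac{\xi^2}\pi\int_{w\in i(0,\infty)}\frac{|dw|}{|g^2+\xi^2|^2}.
\]
The deficit $(\varrho_1-R_{g_0})_+$ is continuous and vanishes at infinity. Hence there is a
positive, even, continuous function $G$ on $\mathbb R\cup\{\infty\}$ such that
$y/\{4\xi^6G(1/\xi)\}$, with $\xi^2=y-g_0(2)^2$, is uniformly within $\eta/4$ of the
deficit. By Fej\'er's theorem we may take $G(t)=\re\Psi(it)$, where $\Psi(w)$ is a real
polynomial in $(1-w)/(1+w)$. For small $\alpha>0$ put $\beta=\alpha^3$ and
\[
g_\alpha=aw+\frac1{1/\tilde g_0+\alpha/w}+\frac1{w/\beta+\beta\Psi(w/\beta)}.
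\]
This function is admissible, and the value of its bounded part at $s=0$ is unchanged. We
claim that, as $\alpha\to0$,
\begin{equation}\label{fill}
\mJ_{g_\alpha}(\xi)\to\mJ_{g_0}(\xi)+\frac1{4\xi^4G(1/\xi)}\qquad
\text{uniformly in }\xi^2\ge1/5 .
\end{equation}
Fix a large $M$, and split the integral into three ranges.

On $|w|\ge\sqrt\alpha$ we have $g_\alpha-g_0=O(\sqrt\alpha)$ and $\re g_0\ge c$. The
integrand thus changes by a factor $1+o(1)$, uniformly in $\xi$. By (\ref{dist}), the rest of
$\mJ_{g_0}$ is $O(\sqrt\alpha)$. This range therefore gives $\mJ_{g_0}+o(1)$.

On $M\beta\le|w|\le\sqrt\alpha$, the value $g_\alpha$ is within $2/M$ of the circle with
diameter $[0,\frac12]$. Hence $|g_\alpha\pm i\xi|\ge c\xi$, and the contribution is
$O(\sqrt\alpha)$.

Finally, let $w=i\beta t$ with $0\le t\le M$. Here $\re g_\alpha\ge c\beta$. At $w=\beta$ we
have $g_\alpha\to1$. So (\ref{poisson}) bounds the contribution by $C/\xi^2$, uniformly in
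$\alpha$, and it suffices to treat bounded $\xi$. The first two terms of $g_\alpha$ and their
$t$-derivatives are $O(\alpha^2)$, and their real part is $O(\alpha^4)=o(\beta)$. The
integrand is bounded away from $t=1/\xi$. Near that point, $\im g_\alpha+\xi$ has a simple
zero, at which its $t$-derivative is $\xi^2+o(1)$ and
$\re g_\alpha=\beta\{\xi^2G(1/\xi)+o(1)\}$. The contribution tends to
\[
\frac{\xi^2}\pi\cdot\frac\beta{4\xi^2}\cdot\frac\pi{\xi^2\cdot\beta\xi^2G(1/\xi)}
=\frac1{4\xi^4G(1/\xi)},
\]
which proves (\ref{fill}). The limit in (\ref{fill}) is uniformly continuous, and
$g_\alpha\to g_0$ at $s=2$. For small $\alpha$, $R_{g_\alpha}$ is therefore within $\eta/2$
of $\max(R_{g_0},\varrho_1)$.

\emph{Step 3: a rational filter.}
Approximate the bounded part of $g_\alpha$ uniformly on $|z|\le1$ by real polynomials in $z$
with the same value at $z=1$. Since $|g_\alpha\pm i\xi|\ge\inf\re g_\alpha>0$, this changes
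$R_{g_\alpha}$ by a factor that tends to one uniformly in $y$.
\end{proof}

\subsection{An elliptic function for the wide directions}

The ladder will be a reactance function in the sense of \citet{Foster1924}. It is modeled on
Jacobi's function dn, which also underlies Zolotarev's extremal rational functions
\citep{Akhiezer1990}. Fix $\Delta>0$ and put
\[
Y(u)=\lambda\sum_{j\in\mathbb Z}\sech(u-2j\Delta),\qquad Y_0=Y(0),\quad Y_1=Y(\Delta),
\]
where $\lambda>0$ is chosen so that $Y_0Y_1=2$. The function $Y$ is even and elliptic of
order two, with periods $2\Delta$ and $2\pi i$. Its critical values are $\pm Y_0$ and
$\pm Y_1$. Comparing the leading terms at a pole gives
$Y'^2=-\lambda^{-2}(Y^2-Y_0^2)(Y^2-Y_1^2)$. For real $u$ write $Y(u+i\pi/2)=iX(u)$. Then $X$
is real and increasing between its poles, and $X'=W(X)$, where
\[
W(x)^2=\lambda^{-2}\{(x^2-2)^2+(Y_0+Y_1)^2x^2\}\le Z(\Delta)^2(x^2+2)^2/8 .
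\]
The inequality uses $\lambda Z(\Delta)=Y_0+Y_1\ge2\sqrt2$. In view of the identity
$32(1+t)^3-27t(t+2)^2=(t-2)^2(5t+8)$, we get
\begin{equation}\label{pstar}
p(x):=\frac{(1+x^2)^3}{4x^2W(x)^2}\ge p_*:=\frac{27}{16Z(\Delta)^2}.
\end{equation}
Let $\tilde p=p_*+(p-p_*)x^2/(x^2+\eta^2)$. This is a bounded even rational function with a
limit $p_\infty$ at infinity. It satisfies $\tilde p\ge p_*$, and $1\le p/\tilde p\le1+\eta$
for $x^2\ge\eta$. By partial fractions, $\tilde p(x)=\re\Pi_1(ix)$ for a real rational
function $\Pi_1$ that is bounded on the closed right half-plane. By the minimum principle,
$\re\Pi_1\ge p_*$ there.

\subsection{The drift and its relaxation time}

Fix $\varrho_1\in(\varrho,1)$, and fix $\eta>0$ so small that
$\varrho_1-2\eta\ge\varrho(1+2\eta)$. Take $g$ from Lemma \ref{lem:fixed}. From now on,
constants may depend on $\varrho_1$, $\eta$, $\Delta$ and $g$, and $\kappa\to\infty$. Put
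\[
\kappa'=(1+\eta)\kappa,\qquad\gamma_0=\frac1{\varrho_1\kappa'},\qquad
\omega_j=\frac a{\sqrt{\kappa'}}\,e^{-2j\Delta}.
\]
Let $n$ be the largest integer with $\omega_n\ge e^{\sqrt\Lambda}/\kappa$. Put
$N=2n\sim\Lambda/\Delta$ and $\gamma_*=N\gamma_0p_*$. Define
\begin{gather}
F(s)=\frac s{\omega_0}+\lambda\sum_{j=1}^n\frac{2\omega_js}{s^2+\omega_j^2},\qquad
\Pi(w)=N\gamma_0\Big\{\Pi_1(w)+\frac{p_\infty\Lambda^4w}{w+\Lambda^4}\Big\},\notag\\
\zeta(s)=\frac a{g(s)}+\Pi(F(s+\gamma_*))
+\frac{\gamma_0\Lambda^4}4\cdot\frac{s+\gamma_*}{s+\omega_0}
+\frac{c_0\omega_n^2}{s+\omega_n},\qquad f=F\circ\zeta,\label{zeta}
\end{gather}
where $c_0>0$ will be chosen shortly.

The function $F$ is PR. At any point, at most one of the $n$ fractions is near a pole, and
the others are bounded by geometric series. It follows that
\begin{equation}\label{Fbounds}
F(r)\asymp1\quad(c\omega_n\le r\le C\omega_0),\qquad
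\frac{|F'(s)|}{1+|F(s)|^2}\le\frac C{|s|+\omega_n}\quad(s\in\mathbb C).
\end{equation}
On the closed right half-plane, $|\Pi(w)|\le C\Lambda^5/\kappa$ and
$(1+|w|^2)|\Pi'(w)|\le C\Lambda^9/\kappa$. Hence the two middle terms of $\zeta$ are
$O(\Lambda^5/\kappa)=o(\omega_n)$ there, and their derivatives are $o(1)$.

For $t>0$, $F(t\omega_n)$ converges locally uniformly to
$\lambda\sum_{j\ge0}\sech(\log t-2j\Delta)$. This function tends to zero as $t\to0$, and its
upper limit as $t\to\infty$ is at least $\max(Y_0,Y_1)\ge\sqrt2$. So we can choose $c_0$, in
a fixed compact subset of $(0,\infty)$, such that $f(0)=1$.

The drift is now defined by
\[
K=-\frac{(1-z)v}z,\qquad v=b_\kappa+\frac{\kappa'}{1-f^2},\qquad
b_\kappa=\frac{\kappa'}{f(2)^2-1}\to g(2)^2\in(0,1).
\]
Since $v=0$ at $z=0$, $K$ has a real power series there. It is rational of degree $O(n^2)$.
For $y\in[1,\kappa]$,
\begin{equation}\label{Hy}
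(1-z)H_y=\frac y{y-b_\kappa}S_x,\qquad\text{where now}\quad
1+x^2=\frac{\kappa'}{y-b_\kappa},\quad x^2\ge\eta .
\end{equation}

We claim that $\re\zeta>0$ on the disc $|z|<e^{(1-\eta)\gamma_*}$. This disc is the region
$\re s>-(1+|s|^2/4)\tanh\{(1-\eta)\gamma_*\}$. Fix a small $s_0>0$. On the part with
$|s|\le s_0$ we have $\re s>-(1-\eta/2)\gamma_*$, and so
\begin{equation}\label{reg}
\re\frac ag=\frac{\re s+|s|^2\re\tilde g/a}{|1+s\tilde g/a|^2}>-\gamma_* .
\end{equation}
On this part, the second term of $\zeta$ has real part at least $\gamma_*$, and the last two
terms have positive real parts. On the part with $|s|\ge s_0$ we have $\re(a/g)\ge c$ for
large $\kappa$. The other terms are $o(1)$ there, because $|F(s+\gamma_*)|\ge c\sqrt\kappa$.
This proves the claim.

Thus $\re f>0$ on the disc. By (\ref{Hy}) and $f(0)=1$, every $H_y$ is analytic there, and
\begin{equation}\label{Tup}
T\le\frac1{(1-\eta)\gamma_*}.
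\end{equation}

\subsection{Accuracy and the autocorrelation time}

Define a function $P$ and a measure $\mM$ on $(0,\infty)$ by
\[
P=\gamma_0(1+x^2)|S_x|^2\Big(\frac1{\Omega^2}+\frac14\Big),\qquad
d\mM=\frac{P\,d\Omega}{\pi(1+\Omega^2/4)},
\]
and let $|\mM|$ be the total mass. By (\ref{Hy}),
\begin{equation}\label{PM}
\frac{V(y)}y=\frac{\varrho_1y}{y-b_\kappa}|\mM|,\qquad
\frac{Q(y)}{V(y)^2}=\frac{\int P\,d\mM}{|\mM|^2},\qquad
\frac{H_y(1)^2}{V(y)}=\frac{P(0)}{|\mM|}.
\end{equation}
To obtain bounds uniform in $y$, it suffices to work along an arbitrary sequence
$(\kappa,y)$ with $\kappa\to\infty$. Passing to a subsequence, we assume that each of $x$ and
$y$ is bounded or tends to infinity, and that $x\le\Lambda^3$ holds always or never. Let $M$
be a large constant, which may depend on the sequence.

\paragraph{Low frequencies: $\Omega\le\omega_n$.}
Here $\re\zeta\asymp|\zeta|\asymp\omega_n$ and $\zeta'=O(1)$. By (\ref{pick}) and
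(\ref{Fbounds}), $f$ stays in a fixed compact subset of the open half-plane, and
$|f-1|\le C\Omega/\omega_n$. Hence $P\le C\gamma_0/\omega_n^2=o(\kappa/\Lambda^2)$, and the
$\mM$-mass of this range is $O(\gamma_0/\omega_n)=o(1)$.

\paragraph{The ladder: $\omega_n\le\Omega\le M\omega_0$.}
Here $|\zeta(i\Omega)|\asymp\zeta(\Omega)\asymp\Omega$ and $\re\zeta\ge\gamma_*$. Applying
(\ref{pick}) to $F$ gives $\re f\ge c(1+|f|^2)\re\zeta/\Omega$. Together with (\ref{dist})
and (\ref{poisson}), this shows that
\begin{equation}\label{crude}
P\le\frac{C\gamma_0}{\gamma_*^2}=O\Big(\frac\kappa{\Lambda^2}\Big),\qquad
\mM([r,2r])\le C\sup_{[r,2r]}\Big\{\frac{\gamma_0}{\re\zeta}\cdot
\frac{1+|f|^2}{x^2+|f|^2}\Big\}=O\Big(\frac1\Lambda\Big).
\end{equation}
Let $\mC=[e^{\sqrt\Lambda}\omega_n,e^{-\sqrt\Lambda}\omega_0]$. The rest of the ladder
consists of $O(\sqrt\Lambda)$ octaves, so it has mass $o(1)$. We claim that
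\begin{equation}\label{core}
\mM(\mC)=\frac{p(x)}{\tilde p(x)}\cdot\frac{\Lambda^4}{\Lambda^4+x^2}+o(1),\qquad
\int_{\mC}P\,d\mM\le\frac{\mM(\mC)^2+o(1)}{2N\gamma_*}.
\end{equation}
On $\mC$, the definition (\ref{zeta}) gives
\[
\zeta=i\Omega+O(\Lambda^5/\kappa),\qquad\zeta'=1+o(1),\qquad
\re\zeta=\re\Pi(F(i\Omega+\gamma_*))+o(\gamma_0).
\]
By (\ref{Fbounds}), the points $f(i\Omega)$, $F(i\Omega+\gamma_*)$ and $F(i\Omega)$ are
within spherical distance $O(e^{-\sqrt\Lambda})$ of each other.

Suppose first that $x>\Lambda^3$. Where $|f|\le\Lambda^{5/2}$, the second factor in the
supremum in (\ref{crude}) is $O(1/\Lambda)$. Elsewhere, the second term of $\Pi$ gives
$\re\zeta\ge c\Lambda\gamma_*$. Each octave thus has mass $O(\Lambda^{-2})$, so
$\mM(\mC)=o(1)$, and (\ref{core}) follows from (\ref{crude}).

Suppose now that $x\le\Lambda^3$. For $|s|$ within a bounded factor of $\mC$, the difference
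$F(s)-Y(\log(s/\omega_0))$ is analytic and $O(e^{-\sqrt\Lambda})$, and so is its derivative
in $\log s$. Between consecutive poles, $F(i\omega)$ takes each of the values $\pm ix$
exactly once. This gives $(1+o(1))N$ solutions $\omega$ in $\mC$. Surround every solution by
the window $|\Omega-\omega|\le\omega\Lambda^{-4}$. The $O(1)$ windows that meet an end of
$\mC$ are negligible by (\ref{crude}).

Since $W(X)\asymp1+X^2$, the point $F(i\Omega)$ moves along the imaginary axis with spherical
speed $\asymp1$ in $\log\Omega$. Outside the windows, $f$ is therefore at spherical distance
at least $c\Lambda^{-4}$ from $\pm ix$. There $P\le\Lambda^C\gamma_0/\Omega^2$, which gives
mass $o(1)$.

We have $|Y''|\le C(1+|Y|^3)$ and $(1+x)\Lambda^{-4}\to0$. Inside a window, Taylor's formula
therefore gives
\[
f\mp ix=(1+o(1))\frac{W(x)}\omega(\zeta-i\omega)=o(x).
\]
In the same way, $\re\zeta=(1+o(1))\gamma(x)$ in the window, where
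\[
\gamma(x)=N\gamma_0\tilde p(x)(1+x^2/\Lambda^4)\ge\gamma_* .
\]
Here we used that $x^2/\Lambda^4\to0$ if $x$ is bounded, and that $\tilde p(x)\to p_\infty$
otherwise. Thus, uniformly over the windows,
\[
P=(1+o(1))\frac{\gamma_0p(x)}{\gamma(x)^2+(\im\zeta-\omega)^2}.
\]
Each window is much wider than $\Lambda^5/\kappa$, and hence than $\gamma(x)$, and
$d\im\zeta/d\Omega=1+o(1)$. Up to factors $1+o(1)$, a window therefore contributes
$\gamma_0p/\gamma(x)$ to $\mM$, and $(\gamma_0p)^2/\{2\gamma(x)^3\}$ to $\int P\,d\mM$.
Summing over the windows proves (\ref{core}).

\paragraph{High frequencies: $\Omega\ge M\omega_0$.}
Here $\zeta=a/g+O(\Lambda^5/\kappa)$, $|\zeta|\asymp\min(\Omega,1)$ and
$f=\zeta/\omega_0+O(1)$. There are three cases.

(i) Suppose that $y$ is bounded, so that $x\asymp\sqrt\kappa$. Then
$f/\sqrt{\kappa'}\to1/g$ uniformly away from $\Omega=0$, and $|S_x|\le C\min(\Omega^2,1)$.
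Hence $P=O(1)$. By dominated convergence, this range contributes $R_g(y)+o(1)$ to $V(y)/y$.

(ii) Suppose that $x$ is bounded. For $M$ large we have $|f|\ge2x$, so $|S_x|\le C$. Hence
$P=O(1)$, and the mass is $O(\gamma_0/\omega_0)=o(1)$.

(iii) Suppose that $x,y\to\infty$. Put $\Omega_1=x\omega_0\asymp y^{-1/2}$. Outside
$[\Omega_1/3,3\Omega_1]$ we have $|S_x|\le C\min(\Omega^2/\Omega_1^2,1)$. There $P=O(1)$, and
the mass is $O(\Omega_1)=o(1)$. Inside this interval, $\zeta'=1+o(1)$ and
\[
f-ix=(1+o(1))\frac{\zeta-i\omega}{\omega_0},\qquad
\re\zeta=(1+o(1))\frac{\gamma_0}4\Big(\frac{\Omega^2}{\omega_0^2}+\Lambda^4\Big)=o(\Omega_1),
\]
where $\omega\sim\Omega_1$ solves $F(i\omega)=ix$. The formula for $\re\zeta$ comes from the
first and third terms of (\ref{zeta}), by the identity in (\ref{reg}) and
$\omega_0^2\tilde g(0)/a=\gamma_0/4$. The second term has real part
$O\{N\gamma_0(1+x^2/\Lambda^4)\}$ and the fourth is $o(\gamma_0)$, so both are negligible.
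It follows that $P|\zeta-i\omega|^2/(\gamma_0x^2)$ is bounded on the interval, and tends to
$\frac14$ when $\Omega/\Omega_1\to1$. Integrating, we find that the mass is
$x^2/(\Lambda^4+x^2)+o(1)$. Also
\[
P\le\frac{Cx^2}{\gamma_0(\Lambda^4+x^2)^2}=O(\kappa/\Lambda^4).
\]

\paragraph{Completion of the proof.}
If $y$ is bounded, the low range and the ladder have mass $o(1)$, so
$V(y)/y=R_g(y)+o(1)$. If $y\to\infty$, then
\[
\frac{V(y)}y=\varrho_1\Big\{\frac{p(x)}{\tilde p(x)}\cdot\frac{\Lambda^4}{\Lambda^4+x^2}
+\frac{x^2}{\Lambda^4+x^2}\Big\}+o(1),
\]
and the expression in braces lies in $[1,1+\eta]$. For large $\kappa$, we conclude that
$\varrho_1-2\eta\le V(y)/y\le1+2\eta$ on all of $[1,\kappa]$. The choice
$\sigma^2=(1+\delta)/(1+2\eta)$ therefore makes the algorithm $\delta$-accurate.

In all cases $|\mM|\asymp1$ and $P(0)=o(\kappa/\Lambda^2)$, and the frequencies outside $\mC$
contribute $o(\kappa/\Lambda^2)$ to $\int P\,d\mM$. By (\ref{iat}), (\ref{PM}) and
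(\ref{core}), $I\le(1+o(1))/(2N\gamma_*)$. Combining this with (\ref{pstar}) and
(\ref{Tup}), we obtain
\[
T\le\frac{1+\eta+o(1)}{1-\eta}\cdot\frac{32\Delta Z(\Delta)^2}{27}\cdot
\frac{\varrho_1\kappa}{\log\kappa},\qquad
I\le(1+\eta+o(1))\frac{32\Delta^2Z(\Delta)^2}{27}\cdot\frac{\varrho_1\kappa}{\log^2\kappa}.
\]
Take $\varrho_1$ close to $\varrho$ and $\eta$ small. The choice $\Delta=\pi$ gives the first
algorithm of Theorem \ref{thm:upper}. Since $\Delta Z(\Delta)\to\pi$ as $\Delta\to0$, a small
$\Delta$ gives the second. \hfill$\Box$

\end{document}
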